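# How Precisely Can Favors Be Separated from Information?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bramoullé and Huremović show that promotion decisions identify the favor granted to connected candidates, because the news that connections bring has mean zero. We determine how precisely this restriction measures the favor. We keep their logistic anchor and their strongest independence assumption, bound the favor, and bound the variance of the news by $V$. Grades have a log-concave density, up to bounded factors, and are known or estimated at a polynomial rate. We find the asymptotic minimax absolute error, including its constant. With $n$ connected candidates, it is $(\sqrt2-1)V/(4\log\log n)$ for bounded grades. It is at least of order $1/\log n$ even under full support. Slow learning also occurs at their heteroscedastic logit with scale $\sigma>1$, when it lies strictly within the bounds. There, for bounded grades, the best uniformly valid confidence interval has expected length $(\log n)^{-1/\sigma+o(1)}$. A polynomial rate returns when information effects are absent or a zero median is imposed.

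## 1 Introduction

Candidates who know a member of their jury are often more successful. The jury may favor them, or it may know more about them, and the two explanations call for different policies. Bramoullé and Huremović (2026), henceforth BH, show how to separate the two using promotion decisions. A favor adds a constant $B$ to the jury's evaluation, while information adds a random term whose mean is zero by Bayesian updating. Their Theorem 1 identifies $B$ from this zero mean, given full support and a known error distribution for unconnected candidates.

To estimate $B$, BH assume in addition that the error of connected candidates is logistic, or that its median is zero. Bayesian updating implies neither. One might hope that a better estimator could do without them. With a logistic anchor and independent news, the promotion probability is an analytic function of the grade, so any interval of grades determines the whole curve. We show exactly how much this structure delivers.

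The argument has three parts. First, we locate the range of grades on which a sample reveals the curve. Let $-a_n^-$ and $a_n^+$ be the quantiles of order $1/n$ and $1-1/n$ of the grade, and define two *horizons*,
$$T_n^\pm=a_n^\pm+2\log\log n .$$
To first order, the curve can be learned on $[-T_n^-,T_n^+]$, while probability mass can be moved undetectably outside it. The $2\log\log n$ is what analytic continuation adds to the observed range.

Second, we derive the minimax absolute error for $B$. Suppose that $B$ is bounded, the variance of the news is at most $V$, and the grade density is log-concave up to bounded factors. The error is then asymptotic to
$$r_n=\frac V8\,(1-\xi_n)\Big(\frac1{T_n^+}+\frac1{T_n^-}\Big),\tag{1}$$
where $\xi_n\in(0,3-2\sqrt2\,]$ is the smaller root of $\xi+1/\xi=4+T_n^+/T_n^-+T_n^-/T_n^+$. An estimator that does not use the grade distribution attains it, provided that grades can be estimated at some polynomial rate.

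Third, we let the data come from BH's parametric model. If information effects are present and at least one tail of the grades is thinner than exponential, uniformly valid confidence intervals shrink more slowly than any power of $n$. We find their optimal length on the logarithmic scale.

BH build on the analysis of unequal variances in discrimination studies by Heckman (1998) and Neumark (2012). Estimating $B$ is a case of estimating a binary choice intercept under a mean restriction (Manski, 1988; Lewbel, 2000). The closest work is Khan and Tamer (2010), who show that such an intercept is irregularly identified and that rates of weighted estimators depend on tails. In their setting the tail of the error can be altered freely. Here any alteration changes the curve on every interval, which is why bounded grades suffice for identification, as in Fox et al. (2012). Escanciano (2020) shows that distribution functions and quantiles in the mixed logit are irregular. Gaillac and Gautier (2022) obtain slow rates for densities in linear random coefficient models with bounded regressors. To our knowledge, neither the iterated logarithmic rate for a mean nor the constant in (1) has appeared before.

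Several of our tools are borrowed. Trefethen (2020) shows that analytic continuation along a strip loses digits exponentially with distance, which is the source of the iterated logarithm. Functions with the growth of our extremal function appear in Brown and Grabovsky (2024). Our confidence set uses the multiscale residual criterion of Davies and Kovac (2001), and our two-point arguments follow Donoho and Liu (1991) and Low (1997). The additional work is to construct probability distributions that move almost all of their tail mass invisibly, and to solve the resulting two-sided moment problem.

Section 2 sets out the model. Section 3 establishes the horizons, Section 4 derives the minimax risk, and Section 5 treats the parametric model. Section 6 discusses the implications.

## 2 Benchmark model

Candidate $i$ has characteristics $\mathbf x_i$ and grade $\varphi_i=\varphi(\mathbf x_i)$. An unconnected candidate is promoted when $\varphi_i+v_i\ge0$. The error $v_i$ is independent of $\mathbf x_i$ and has distribution function $\Lambda(t)=1/(1+e^{-t})$. A connected candidate is promoted, $y_i=1$, when
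$$\varphi_i+B+v_i+e_i\ge0 .$$
The *news* $e_i$ is the jury's posterior mean of unobserved ability. It has mean zero and, under BH's independence assumption, is independent of $(\mathbf x_i,v_i)$. Every mean-zero distribution of news can arise, for instance from a fully revealing signal.

Let $\mu$ be the law of $X=-B-e$, and put $W=X-v$. The promotion probability of a connected candidate with grade $t$, and the favor, are
$$P_\mu(t)=(\Lambda*\mu)(t)=\int\Lambda(t-x)\,\mu(dx)=\Pr(W\le t),\qquad B(\mu)=-\mathbb EW .$$
Fix $\bar B,V>0$, and let $\mathcal M$ be the set of laws with $|B(\mu)|\le\bar B$ and variance at most $V$. A bound on the variance of unobserved ability implies the latter condition.

The researcher observes $(\mathbf x_i,y_i)$ for $n$ i.i.d. connected candidates. She also has an independent sample of unconnected candidates, whose law does not involve $\mu$.

**Assumption 1.** *The density $f$ of $\varphi_i$ lies between two positive constant multiples of a log-concave density.*

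This covers normal, truncated normal and logistic grades. It also covers every density that is bounded above and away from zero on a bounded interval and vanishes elsewhere.

**Assumption 2.** *There are estimates $\hat\varphi_i$, computed from the characteristics and the unconnected sample, and a known $\gamma>0$, such that $\max_i|\hat\varphi_i-\varphi_i|\le n^{-\gamma}$ with probability at least $1-n^{-\gamma}$ for large $n$.*

Assumption 2 is automatic when $\varphi$ is known. Our lower bounds allow the researcher to know both $\varphi$ and $f$.

Write $\ell_n=\log\log n$ and $T_n=\min(T_n^+,T_n^-)$. Both horizons tend to infinity. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$. The following facts are proved in Appendix A.

**Lemma 1.** *Let Assumption 1 hold, let $t_0$ be the median grade, and fix $\kappa\in(0,1)$. Then $T_n^\pm=O(\log n)$ and*
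$$n\Pr\big(\varphi_i\notin[-a_n^--\kappa T_n^-,\ a_n^++\kappa T_n^+]\big)\to0 .\tag{2}$$
*For large $n$, $f\ge n^{-1+\kappa/2}$ on $[\kappa t_0-(1-\kappa)a_n^-,\ \kappa t_0+(1-\kappa)a_n^+]$.*

## 3 What promotion decisions reveal

### 3.1 Inside the horizons

For an interval $J$, let $N_J$ count the estimated grades in $J$. Let $\mathcal C_n$ consist of all $\mu\in\mathcal M$ such that, for every interval $J$,
$$\Big|\sum_{i:\hat\varphi_i\in J}\big(y_i-P_\mu(\hat\varphi_i)\big)\Big|\le\sqrt{2N_J\log n}+N_Jn^{-\gamma}.\tag{3}$$
Let $\mathrm{CI}_n$ be the smallest closed interval containing $\{B(\mu):\mu\in\mathcal C_n\}$, or $\{0\}$ if $\mathcal C_n$ is empty. Our estimator $\hat B_n$ is its midpoint.

**Lemma 2.** *Let Assumptions 1 and 2 hold and fix $\kappa\in(0,1)$. For large $n$, with probability at least $1-n^{-c}$ uniformly over $\mathcal M$, the true law lies in $\mathcal C_n$ and every difference $D=P_\mu-P_{\mu'}$ with $\mu,\mu'\in\mathcal C_n$ satisfies the following.*

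*(a) On each fixed bounded interval, $|D|\le Cn^{-c}$, with constants depending on the interval.*

*(b) On $[-(1-\kappa)T_n^-,(1-\kappa)T_n^+]$, $|D|\le\delta_n$. Here $\delta_n$ is deterministic and is $O((\log n)^{-k})$ for every $k$. If $T_n=o(\log n)$, then also $\delta_n\le e^{-T_n}$.*

*Proof.* **Step 1: the observed range.** Condition on the characteristics and the unconnected sample. Intervals select at most $n^2$ nonempty sets of candidates. For each set, Hoeffding's inequality gives $|\sum(y_i-P_\mu(\varphi_i))|\le\sqrt{2N_J\log n}$ under the true $\mu$, except with probability $2n^{-4}$. Since $0\le P_\mu'\le1/4$, the true law satisfies (3) except with probability $2n^{-2}+n^{-\gamma}$.

Put $\tau=\kappa/3$, and let $I_n$ be the last interval of Lemma 1 with $\tau$ in place of $\kappa$. Its length is at least some fixed $l>0$. Divide it into cells of length between $n^{-\tau/4}$ and $2n^{-\tau/4}$. Each cell contains at least $n^{\tau/4}$ grades in expectation. By Chernoff's bound, all cells contain at least half that number, except with probability $O(n^{-2})$.

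For $t\in I_n$, take $J$ with center $t$ and radius $2n^{-\tau/4}+n^{-\gamma}$. Then $N_J\ge n^{\tau/4}/2$. Applying (3) to $\mu$ and $\mu'$ and using $|D'|\le1/4$, we get
$$\sup_{I_n}|D|\le\varepsilon:=n^{-c}.$$

**Step 2: continuation.** Let $b=(1-\tau)\pi$. On the strip $|\operatorname{Im}t|<b$ we have $|1+e^{x-t}|\ge\cos(b/2)$ for real $x$. So $D$ is analytic there and bounded by $M=2/\cos(b/2)$.

Let $r$ be the right endpoint of $I_n$. The map $y=e^{-\pi(t-r)/(2b)}$ sends the strip onto the right half-plane and $[r-l,r]$ onto $[1,L]$, where $L>1$ is fixed. Consider
$$\omega(y)=\frac2\pi\operatorname{Re}\big[\arcsin y-\arcsin(y/L)\big].$$
This function is bounded and continuous on the closed half-plane and harmonic off $[1,\infty)$. It vanishes on the imaginary axis and on $[L,\infty)$, and it is at most one on $[1,L]$.

Thus $\log|D/M|+\omega\log(M/\varepsilon)$ is subharmonic and bounded above on the half-plane slit along $[1,\infty)$. Its upper limit is nonpositive at every finite boundary point. By the extended maximum principle (Ransford, 1995), such a function is nonpositive. For $0<y\le1$ we have $\omega(y)\ge(2/\pi)(1-1/L)y$. Hence
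$$|D(r+s)|\le M\exp\big(-c\,e^{-s/(2(1-\tau))}\log n\big),\qquad s\ge0 .\tag{4}$$
The same bound holds to the left of $I_n$. Since $t_0\in I_n$, this proves (a).

**Step 3: the horizons.** For $s\le2(1-\tau)^2\ell_n$, the right side of (4) is eventually below $\exp(-(\log n)^{\tau/2})$. Moreover,
$$r+2(1-\tau)^2\ell_n-(1-\kappa)T_n^+\ge\tau(t_0+2a_n^++2\ell_n)\ge0$$
for large $n$, and similarly on the left. If $T_n\le(\log n)^{\tau/2}$, take $\delta_n=\exp(-(\log n)^{\tau/2})$. Otherwise $\ell_n$ is negligible relative to both horizons, so the interval in (b) lies in $I_n$, and we take $\delta_n=\varepsilon$. Both choices have the stated properties. ∎

### 3.2 Beyond the horizons

For $\sigma>1$, define
$$\rho_\sigma(x)=\frac{\sin(\pi/\sigma)}{2\pi\,[\cosh(x/\sigma)+\cos(\pi/\sigma)]}.$$
This symmetric function lies between two positive multiples of $e^{-|x|/\sigma}$. We verify below that it is a probability density with $(\Lambda*\rho_\sigma)(t)=\Lambda(t/\sigma)$. It is therefore the density of the news in BH's parametric model (see also Cardell, 1997), and its variance is $(\sigma^2-1)\pi^2/3$.

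A unit mass placed $2\ell_n$ above the best candidate contributes about $(\log n)^{-2}$ to that candidate's promotion probability. This is far larger than $n^{-1/2}$, so distance alone does not hide it. The next lemma shows that slightly farther out, a correction of small total mass cancels the contribution almost exactly.

**Lemma 3.** *Fix $\sigma>1$. Let $n\ge3$, $A\in\mathbb R$ and $S=A+2\ell_n$. There are real functions $h$ and $g_s$, for $s\ge S$, with $\int h=1$, $\int g_s=0$ and*
$$|h(x)|\le Ce^{-|x-S|},\qquad |g_s(x)|\le C\min(1,e^{(x-s)/\sigma})\min(1,e^{S-x}),\tag{5}$$
*such that for all $t\le A$,*
$$|(\Lambda*h)(t)|\le20n^{-\pi},\qquad\big|\big(\Lambda*[\rho_\sigma(\cdot-s)-g_s]\big)(t)\big|\le20n^{-\pi}.\tag{6}$$
*The constant $C$ depends only on $\sigma$.*

*Proof.* **Step 1: Stieltjes inversion.** Let $\Sigma=\{\zeta:|\operatorname{Im}\zeta|\le\pi\}$. Suppose that $F$ is analytic near $\Sigma$, real on $\mathbb R$, and bounded on $\Sigma$ by a multiple of $\min(1,e^{c\operatorname{Re}\zeta})$. Put $F^\sharp(x)=\pi^{-1}\operatorname{Im}F(x+i\pi)$.

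Integrate $F(\zeta)/(1-e^{\zeta-t})$ around $[-R,R]\times[-\pi,\pi]$. The only pole is $\zeta=t$, with residue $-F(t)$. The vertical sides contribute nothing as $R\to\infty$. On the horizontal sides the kernel equals $\Lambda(t-x)$, and the two values of $F$ are conjugate. It follows that $F=\Lambda*F^\sharp$.

If $F^\sharp$ is integrable, letting $t\to\infty$ gives $\int F^\sharp=F(+\infty)$. For $F(t)=\Lambda(t/\sigma)$, direct computation gives $F^\sharp=\rho_\sigma$, which verifies the claim made above.

**Step 2: an analytic cutoff.** Let $N=\log n$ and
$$k(y)=\frac{\cosh(N\arccos y)}{\cosh(N\pi/2)}.$$
The boundary values of $\arccos$ on the two sides of $[1,\infty)$ differ only in sign. So $k$ is analytic off $(-\infty,-1]$.

When $\operatorname{Re}y\ge0$, we have $0\le\operatorname{Re}\arccos y\le\pi/2$, and so $|k|\le1$. For real $y\ge1$, $\arccos y$ is imaginary, and so $|k|\le2n^{-\pi/2}$.

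We also have $|1-k(y)|\le4N|y|$ when $\operatorname{Re}y\ge0$. This is immediate if $|y|\ge1/(2N)$. Otherwise $u=N\arcsin y$ satisfies $|u|\le2N|y|\le1$, and $k=\cosh u-\tanh(N\pi/2)\sinh u$. Hence $|1-k|\le e^{|u|}-1\le2|u|$.

Now set $y=e^{-(\zeta-A)/2}$ and $x=\operatorname{Re}\zeta$. On $\Sigma$ we have $\operatorname{Re}y\ge0$ and $N|y|=e^{(S-x)/2}$. Define
$$G=\frac{k(y)}{1+Ny},\qquad K=3G^2-2G^3 .$$
Both are analytic near $\Sigma$ and real on $\mathbb R$. Since $|1+Ny|\ge\max(1,N|y|)$, we have $|G|\le\min(1,1/(N|y|))$ and $|1-G|\le\min(2,5N|y|)$. Using $|K|\le5|G|^2$ and $1-K=(1-G)^2(1+2G)$, we obtain on $\Sigma$
$$|K|\le5\min(1,e^{x-S}),\qquad|1-K|\le75\min(1,e^{S-x}).\tag{7}$$
For real $t\le A$ we have $y\ge1$, so $|K(t)|\le20n^{-\pi}$.

**Step 3: the two functions.** Let $H_s(\zeta)=\Lambda((\zeta-s)/\sigma)$. Its poles lie outside $\Sigma$, and $|H_s|\le C\min(1,e^{(x-s)/\sigma})$ on $\Sigma$. Take
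$$h=K^\sharp,\qquad g_s=[H_s(1-K)]^\sharp .$$
Since $\operatorname{Im}K=-\operatorname{Im}(1-K)$, (7) gives (5). Step 1 gives the two integrals. It also shows that the convolutions in (6) equal $K$ and $H_sK$. As $0<H_s<1$ on $\mathbb R$, (6) follows. ∎

We will use Lemma 3 through the following observation. Call two sequences of laws *indistinguishable* if the total variation distance between the corresponding samples tends to zero. This holds whenever their promotion curves differ by $O(n^{-\pi})$ on the interval in (2). Indeed, give both samples the same characteristics and generate outcomes from the same uniform variables. The samples then differ with probability $o(1)+O(n^{1-\pi})$.

## 4 The minimax risk

The data reveal how much mass lies beyond each horizon, but not where it lies. The variance bound limits how far out it can be. The hardest pair of models pushes the two tails in opposite directions, each model using its entire variance allowance.

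**Theorem 1.** *Under Assumption 1, with $r_n$ defined in (1),*
$$\inf_{\hat B}\sup_{\mu\in\mathcal M}\mathbb E_\mu|\hat B-B(\mu)|=(1+o(1))\,r_n,$$
*where estimators may use $\varphi$ and $f$. Under Assumptions 1 and 2, the midpoint estimator $\hat B_n$ attains this risk.*

*Proof.* We drop the index $n$ from $T_n^\pm$ and $\xi_n$, and set
$$\lambda_\pm=\frac14\Big(\frac1{T^\pm}-\frac{\xi}{T^\mp}\Big).$$
The equation for $\xi$ gives $\xi<\min(T^+/T^-,T^-/T^+)$, so $\lambda_\pm>0$. It also gives $4\lambda_+\lambda_-=\xi/(T^+T^-)$. Therefore
$$\frac1{4\lambda_\pm}=T^\pm+\lambda_\mp(T^\pm)^2,\qquad V(\lambda_++\lambda_-)=2r_n .\tag{8}$$
Note that $r_n$ is of order $1/T_n$, so $r_n\ge c/\log n$. Fix $\kappa\in(0,1)$.

**Upper bound.** Put $t_\pm=(1-\kappa)T^\pm$ and $\tilde\lambda_\pm=\lambda_\pm/(1-\kappa)$. By (8),
$$d_\pm:=\frac1{4\tilde\lambda_\pm}=t_\pm+\tilde\lambda_\mp t_\pm^2=O(\log^2n).$$
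Let $\psi(w)$ equal $w$ on $[-t_-,t_+]$, equal $d_+$ to the right of this interval, and equal $-d_-$ to its left. Outside the interval,
$$-\tilde\lambda_-w^2\le w-\psi(w)\le\tilde\lambda_+w^2 .\tag{9}$$
For $w>t_+$, the second inequality is $w\le\tilde\lambda_+w^2+1/(4\tilde\lambda_+)$. The first follows from $d_+-w\le\tilde\lambda_-t_+^2$. The case $w<-t_-$ is symmetric.

Let $E$ be the event $W\notin[-t_-,t_+]$. By Chebyshev's inequality, $\Pr(E)\to0$ uniformly over $\mathcal M$. Since $W=-e-(B+v)$,
$$\|W\mathbf 1_E\|_2\le\|e\|_2+\|B+v\|_4\Pr(E)^{1/4}\le\sqrt V+o(1).\tag{10}$$

Work on the event of Lemma 2, and take $\mu,\mu'\in\mathcal C_n$ with associated variables $W,W'$. Integration by parts gives
$$|\mathbb E\psi(W)-\mathbb E\psi(W')|=\Big|\int D\,d\psi\Big|\le(d_++d_-)\delta_n=o(r_n).$$
Combining this with (9) and (10), we obtain
$$|\mathbb EW-\mathbb EW'|\le(\tilde\lambda_++\tilde\lambda_-)(V+o(1))+o(r_n)=\frac{2+o(1)}{1-\kappa}\,r_n .$$
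This bounds the length of $\mathrm{CI}_n$, which contains the true favor. The midpoint errs by at most half as much. The exceptional event adds at most $2\bar Bn^{-c}=o(r_n)$ to the risk. Now let $\kappa\downarrow0$.

**Lower bound.** We first choose locations and masses that make (9) tight. Let $z_\pm=1/(2\lambda_\pm)$. By (8), $z_\pm\ge2T^\pm$ and
$$z_\pm-T^\pm=\lambda_\pm z_\pm^2+\lambda_\mp(T^\pm)^2 .$$
Take $\eta_\pm>0$ proportional to $1/(z_\pm^2-(T^\pm)^2)$, with the common factor chosen so that
$$\eta_+z_+^2+\eta_-(T^-)^2=\eta_+(T^+)^2+\eta_-z_-^2=V.\tag{11}$$
Then $\eta_\pm\to0$, and the last two displays give
$$\eta_+(z_+-T^+)+\eta_-(z_--T^-)=V(\lambda_++\lambda_-)=2r_n .\tag{12}$$

Next we hide the move from the near location to the far one. Apply Lemma 3 with $\sigma=2$ and $A=a_n^++\kappa T^+$, so that $S=(1+\kappa)T^+$. Let $s_1=(1+2\kappa)T^+$, $s_2=(1+2\kappa)z_+$ and $g=g_{s_2}-g_{s_1}$. By (5),
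$$|g(x)|\le Ce^{-\kappa T^+/2}e^{-|x-S|/2}.$$
Define two nonnegative measures by their densities:
$$\nu^+_{\rm near}=\rho_2(\cdot-s_1)+\max(g,0),\qquad\nu^+_{\rm far}=\rho_2(\cdot-s_2)+\max(-g,0).$$
Since $\int g=0$, they have the same mass, which is $1+o(1)$. Their moments of order $j=1,2$ are $s_1^j(1+o(1))$ and $s_2^j(1+o(1))$. By (6), $|\Lambda*(\nu^+_{\rm far}-\nu^+_{\rm near})|\le40n^{-\pi}$ on $(-\infty,A]$.

Repeat the construction with $a_n^-,T^-,z_-$, and reflect the two measures about zero to obtain $\nu^-_{\rm near}$ and $\nu^-_{\rm far}$. They have equal masses and $\Lambda(-t)=1-\Lambda(t)$. So the same bound holds for their difference on $[-a_n^--\kappa T^-,\infty)$.

With $\tilde\eta_\pm=\eta_\pm/(1+3\kappa)^2$, set
$$\begin{aligned}\mu_0&=(1-m)\,\Delta_{x_0}+\tilde\eta_+\nu^+_{\rm far}+\tilde\eta_-\nu^-_{\rm near},\\ \mu_1&=(1-m)\,\Delta_{x_0}+\tilde\eta_+\nu^+_{\rm near}+\tilde\eta_-\nu^-_{\rm far}.\end{aligned}$$
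Here $\Delta_{x_0}$ is a unit point mass, $m=o(1)$ makes both total masses one, and $x_0$ gives $\mu_0$ mean zero. By (11) and the Cauchy–Schwarz inequality, $x_0\to0$. Both second moments therefore tend to $V(1+2\kappa)^2/(1+3\kappa)^2<V$. By (12) and $z_\pm\ge2T^\pm$,
$$B(\mu_0)=0,\qquad B(\mu_1)=\frac{1+2\kappa}{(1+3\kappa)^2}\,(2+o(1))\,r_n .$$
So both laws lie in $\mathcal M$ for large $n$, and they are indistinguishable.

Any estimator satisfies $|\hat B|+|\hat B-B(\mu_1)|\ge B(\mu_1)$. Integrate this against the minimum of the two sample distributions, which has mass $1-o(1)$. One of the two risks is then at least $(1-o(1))B(\mu_1)/2$. Let $\kappa\downarrow0$. ∎

Table 1 evaluates the formula in four cases. The last two satisfy BH's full support condition.

**Table 1: Asymptotic minimax error for the favor**

| Distribution of grades | Minimax error |
|---|---|
| Bounded | $(\sqrt2-1)V/(4\log\log n)$ |
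| Normal, truncated from above | $V/(16\log\log n)$ |
| Normal with standard deviation $s$ | $(\sqrt2-1)V/(2s\sqrt{2\log n})$ |
| Standard logistic | $(\sqrt2-1)V/(2\log n)$ |

In the first two rows, halving the error requires replacing $n$ by $n^{\log n}$, to first order. The second row describes a competitive exam, in which even the best candidates may well fail. BH's Spanish data have this character: 52 of 15,492 candidates for Associate Professor have an estimated baseline chance above one half.

The lower bound extends to BH's decomposition of the average impact of connections. The population versions of their total, favor and information effects are
$$TE=\mathbb E[P_\mu(\varphi_i)-\Lambda(\varphi_i)],\qquad FE=\mathbb E[P_\mu(\varphi_i)-P_\mu(\varphi_i-B)],\qquad IE=TE-FE.$$

**Corollary 1.** *Let Assumption 1 hold and let $\varphi$ be known. Then $TE$ can be estimated with expected absolute error at most $n^{-1/2}$. For large $n$, every estimator of $FE$ or $IE$ has worst-case expected absolute error at least $c/T_n$ over $\mathcal M$.*

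*Proof.* For $TE$, average $y_i-\Lambda(\varphi_i)$. For the other two effects, use the pair $\mu_0,\mu_1$ above. Their total effects differ by $o(1/n)$. Under $\mu_0$, $FE=0$. Under $\mu_1$, the point mass alone gives
$$FE\ge(1-m)\,\mathbb E\big[\Lambda(\varphi_i-x_0)-\Lambda(\varphi_i-x_0-B(\mu_1))\big]\ge cB(\mu_1).$$
The same two-point argument applies. ∎

## 5 Precision at the parametric model

The worst case in Theorem 1 involves rare, extreme news. A researcher might hope to report a short interval when the data look like a heteroscedastic logit, while remaining protected against other distributions.

Fix $\alpha\in(0,1/2)$. Call a confidence interval *valid* if it covers $B(\mu)$ with probability at least $1-\alpha$ for every $\mu\in\mathcal M$. Let $\mu_*$ be the law with
$$P_{\mu_*}(t)=\Lambda\Big(\frac{t+B_*}{\sigma}\Big),\qquad\sigma\ge1,\quad|B_*|<\bar B,\quad(\sigma^2-1)\frac{\pi^2}3<V .$$
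Let $L_n$ be the infimum, over valid intervals, of the expected length under $\mu_*$. Constants in this section may depend on $\mu_*$.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) If $\sigma>1$ and $T_n=o(\log n)$, then*
$$L_n=\exp\Big(-(1+o(1))\frac{T_n}{2\sigma}\Big).$$
*In particular, $L_n=(\log n)^{-1/\sigma+o(1)}$ when grades are bounded above or below.*

*(ii) If $\sigma=1$, then $L_n=O(n^{-c})$ for some $c>0$.*

*Under Assumption 2, the interval $\mathrm{CI}_n$ attains both upper bounds without knowledge of $\sigma$ or $B_*$.*

*Proof.* Fix $\kappa\in(0,1)$. By Lemma 2, $\mathrm{CI}_n$ is valid for large $n$. The exceptional event adds $O(n^{-c})$ to its expected length, which affects neither upper bound.

**Upper bound in (i).** Let $t=(1-\kappa)T_n$. On the event of Lemma 2, every $\mu\in\mathcal C_n$ has $|P_\mu-P_{\mu_*}|\le e^{-T_n}$ on $[-t,t]$. Hence $\Pr_\mu(|W|>t)\le Ce^{-t/\sigma}$. By the Cauchy–Schwarz inequality, censoring $W$ at $\pm t$ changes its mean by at most $Ce^{-t/(2\sigma)}$. The censored means under $\mu$ and $\mu_*$ differ by at most $2te^{-T_n}$. So $\mathrm{CI}_n$ has length at most $Ce^{-(1-\kappa)T_n/(2\sigma)}$.

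**Lower bound in (i).** Suppose that $T_n=T_n^+$. For the other values of $n$, reflect the construction. Apply Lemma 3 with the given $\sigma$ and $A=a_n^++\kappa T_n$, so that $S=(1+\kappa)T_n$. For small constants $c_1,c_2>0$, put
$$\eta=c_1e^{-S/\sigma},\qquad s=c_2\eta^{-1/2}.$$
Then $s/S\to\infty$. Let $\mu'$ have density
$$\rho_\sigma(x+B_*)+\eta\big[\rho_\sigma(x-s)-g_s(x)-h(x)\big].$$
This function integrates to one. We check from (5) that it is nonnegative for large $n$.

First, $\eta|h(x)|\le Cc_1e^{-S/\sigma-|x-S|}\le Cc_1e^{-|x|/\sigma}$. For small $c_1$, this is at most $\rho_\sigma(x+B_*)/2$.

Next, fix a large constant $C_1$ and take $n$ so large that $s\ge2(S+C_1)$. For $x\ge S+C_1$, considering $x\le s$ and $x>s$ separately gives
$$|g_s(x)|\le Ce^{-C_1}e^{-|x-s|/\sigma}\le\rho_\sigma(x-s).$$
For $x<S+C_1$, we have $|g_s(x)|\le Ce^{(x-s)/\sigma}\le Ce^{-|x|/\sigma}$. Since $\eta\to0$, eventually $\eta|g_s(x)|\le\rho_\sigma(x+B_*)/2$ on this range. Thus $\mu'$ is a probability law.

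By (5), the moments of order $j=1,2$ of $h$ and $g_s$ are $O(S^j)$. Passing from $\mu_*$ to $\mu'$ therefore raises the mean by $\eta s+O(\eta S)=(c_2+o(1))\sqrt\eta$. It raises the variance by $c_2^2+o(1)$. For small $c_2$ and large $n$, we have $\mu'\in\mathcal M$.

By (6), $\mu_*$ and $\mu'$ are indistinguishable. Under $\mu_*$, a valid interval must then contain both $B_*$ and $B(\mu')$ with probability at least $1-2\alpha-o(1)$. Hence $L_n\ge ce^{-(1+\kappa)T_n/(2\sigma)}$. Letting $\kappa\downarrow0$ proves (i).

**Part (ii).** Since $\Lambda'=\Lambda(1-\Lambda)$, every $\mu$ satisfies
$$\mathbb E\Lambda(-X)=P_\mu(0),\qquad\operatorname{Var}\Lambda(-X)=P_\mu(0)\big(1-P_\mu(0)\big)-P_\mu'(0).$$
Under $\mu_*$ these equal $\Lambda(B_*)$ and zero. Take $\mu\in\mathcal C_n$ and $D=P_\mu-P_{\mu_*}$. By Lemma 2(a), $D$ is polynomially small on $[-1,1]$. As $D''$ is uniformly bounded, Taylor's formula shows that $D'(0)$ is polynomially small too. So $\mathbb E[\Lambda(-X)-\Lambda(B_*)]^2\le Cn^{-c}$.

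With $Z=X+B_*$, we have $|\Lambda(-X)-\Lambda(B_*)|\ge c\min(1,|Z|)$. Writing $|Z|=\min(1,|Z|)\max(1,|Z|)$, we conclude that
$$|B(\mu)-B_*|\le\mathbb E|Z|\le\big[\mathbb E\min(1,Z^2)\,(1+\mathbb EZ^2)\big]^{1/2}\le Cn^{-c/2}.\qquad∎$$

BH's parametric estimates for Associate Professor candidates are $\log\sigma=0.179$ in Spain and $0.137$ in Italy. With bounded grades, these values correspond to lengths of roughly $(\log n)^{-0.84}$ and $(\log n)^{-0.87}$ in order. The presence of information effects is thus what removes polynomial precision.

## 6 Discussion and conclusion

Under a logistic anchor, independent news and a variance bound, the zero mean implied by Bayesian updating identifies the favor but measures it slowly. For the grade distributions of Assumption 1, formula (1) is the best worst-case precision that any estimator can reach.

**The zero median.** This restriction changes the rate. Suppose that $P_\mu(-B(\mu))=1/2$, as in BH's semiparametric estimation, and restrict $\mathcal C_n$ accordingly. By Chebyshev's inequality, every $\mu\in\mathcal M$ has at least half its mass in a fixed bounded interval. So $P_\mu'\ge c$ on $[-\bar B,\bar B]$. For two laws in the restricted set, with favors $B$ and $B'$, Lemma 2(a) gives
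$$c|B-B'|\le|P_\mu(-B')-1/2|=|D(-B')|\le Cn^{-c}.$$
The risk is then polynomial under Assumptions 1 and 2. The zero median is therefore a substantive assumption about the news, and it deserves an economic justification.

**Designed experiments.** The lower bounds use only the closeness of two curves over the available grades. If grades must lie in a fixed bounded interval, the bounds for bounded grades hold even when the researcher chooses each grade after seeing earlier outcomes. They therefore apply to correspondence studies that follow the same model.

**Scope.** Our results are asymptotic, and iterated logarithms are a poor guide to numerical errors in a given sample. They do not show that BH's estimates are wrong, since those estimates use additional restrictions. They show that these restrictions cannot be removed while keeping polynomial worst-case precision. We have not determined the horizons for other anchors, or the length in Theorem 2(i) when both tails of the grades are exponential.

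## References

Bagnoli, M. and T. Bergstrom (2005). Log-concave probability and its applications. *Economic Theory* 26.

Bramoullé, Y. and K. Huremović (2026). Promotion through connections: Favors or information? arXiv:1708.07723, version of June 2026.

Brown, H. J. and Y. Grabovsky (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Cardell, N. S. (1997). Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. *Econometric Theory* 13.

Davies, P. L. and A. Kovac (2001). Local extremes, runs, strings and multiresolution. *Annals of Statistics* 29.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.

Escanciano, J. C. (2020). Irregular identification of structural models with nonparametric unobserved heterogeneity. arXiv:2005.08611.

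Fox, J. T., K. Kim, S. P. Ryan and P. Bajari (2012). The random coefficients logit model is identified. *Journal of Econometrics* 166.

Gaillac, C. and E. Gautier (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. *Bernoulli* 28.

Heckman, J. J. (1998). Detecting discrimination. *Journal of Economic Perspectives* 12.

Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics* 97.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.

Manski, C. F. (1988). Identification of binary response models. *Journal of the American Statistical Association* 83.

Neumark, D. (2012). Detecting discrimination in audit and correspondence studies. *Journal of Human Resources* 47.

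Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* 60. arXiv:1908.11097.

## Appendix A: Proof of Lemma 1

We treat the right tail, the left being symmetric. Let $f_0$ be the log-concave density in Assumption 1 and $\bar F_0$ its survival function. The survival function of a log-concave density is log-concave (Bagnoli and Bergstrom, 2005), and so decays at least exponentially. Thus $a:=a_n^+=O(\log n)$.

Put $a'=a+\kappa(a-t_0)$. Since $\bar F_0(a)\le C/n$ and $\bar F_0(t_0)>0$, log-concavity gives
$$\bar F_0(a')\le\bar F_0(a)^{1+\kappa}\,\bar F_0(t_0)^{-\kappa}=O(n^{-1-\kappa}).$$
For large $n$ we have $a'\le a+\kappa T_n^+$, which proves (2).

It also follows that $[a,a']$ has probability at least $1/(2n)$ for large $n$. Its length is $O(\log n)$, so some $t_1\ge a$ has $f_0(t_1)\ge c/(n\log n)$. The median is interior to the support, so $f_0(t_0)>0$. For $0\le u\le1-\kappa$, log-concavity gives
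$$f_0\big(t_0+u(t_1-t_0)\big)\ge f_0(t_0)^{1-u}f_0(t_1)^u\ge c\,(n\log n)^{-(1-\kappa)}.$$
These points cover $[t_0,\ \kappa t_0+(1-\kappa)a]$. Hence $f\ge n^{-1+\kappa/2}$ there for large $n$. ∎
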